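\documentclass[times,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Oh}{\mathcal O}
\newcommand{\NP}{\mathcal{NP}}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\begin{frontmatter}

\title{Complete Mixability of Matrices with Few Distinct Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether permutations within the columns of a matrix can make
its row sums equal is $\NP$-complete. Haus showed that the problem is
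polynomial if the entries take two values, or if both the set of values
and the number of columns are fixed. We show that the number $s$ of
distinct values is the only parameter that has to be bounded. Complete
mixability, the optimal maximal and minimal row sums, and the minimum
variance of the row sums can be determined exactly in time $f(s)$ times
a polynomial of fixed degree. The numbers of rows and columns and the
magnitudes of the values are unrestricted, and multiplicities of entries
and of columns may be given in binary. This extends the recent
fixed-parameter algorithms for high-multiplicity bin packing to any
number of bag constraints. We also show that arrangements of the matrix
attain the best probability, over all joint distributions, that the sum
lies in a given interval, up to a number of rows depending only on $s$.
If a single column is exempt from the restriction on the values, the
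problem is strongly $\NP$-complete already for $s=3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A\in\Z^{m\times d}$. An \emph{arrangement} of $A$ is a matrix
obtained by applying a separate permutation to each of its columns. With
$B$ ranging over all arrangements, put
\[
  \gamma(A)=\min_B\max_{1\le i\le m}\sum_{j=1}^d B_{ij},
  \qquad
  \beta(A)=\max_B\min_{1\le i\le m}\sum_{j=1}^d B_{ij}.
\]
Following Haus~\cite{haus}, $A$ is \emph{completely mixable} if
$\gamma(A)=\beta(A)$, that is, if some arrangement has constant row sum.

In risk aggregation, column $j$ lists $m$ equally likely outcomes of a
loss $L_j$, and an arrangement is a possible dependence structure
between the losses. Optimizing over arrangements is a standard way to
bound the quantiles or the variance of $L=L_1+\dots+L_d$ when only the
marginals are known~\cite{pr}. The distributional counterpart of
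complete mixability is joint mixability~\cite{ww}.

Haus proves that deciding complete mixability is strongly
$\NP$-complete. He also gives polynomial algorithms in three cases in
which the entries come from a small set: two values
\cite[Theorem~1]{haus}, equal columns and fixed $m$
\cite[Lemma~7]{haus}, and a fixed set of values and fixed $d$
\cite[Theorem~4]{haus}. Only the first case leaves both dimensions of
the matrix free. We ask whether this is special to the number two.
\emph{Does a bound on the number of distinct entries alone make the
problem tractable?}

\begin{example}
A portfolio has $d$ positions. The loss on each is recorded on a common
scale of $s$ severity levels, and each position has its own
probabilities for these levels, given as multiples of $1/m$. Here $s$ is
small, but $m$ and $d$ are large and the columns may all be different.
For $s\ge3$ none of the three cases above applies.
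\end{example}

Let $v_1,\dots,v_s$ be the distinct entries of $A$. We write $|\cdot|$
for the sum of the absolute values of the entries of a vector or matrix.
The \emph{count vector} $o_j\in\Z^s$ of column $j$ records how often each
value occurs in it. The \emph{content} of a row is defined in the same
way, and belongs to
\[
  X=\{x\in\Z^s_{\ge0}:|x|=d\}.
\]
A row of content $x$ has sum $v\cdot x$. The \emph{compact form} of $A$
lists, in binary, the values, the distinct count vectors, and the number
of columns having each count vector.

We call a function \emph{convex} on a possibly discrete set $S$ if it
satisfies Jensen's inequality for every convex combination of points of
$S$ that lies in $S$. Given $\varphi:X\to\Z$, the \emph{cost} of an
arrangement is the sum of $\varphi$ over the contents of its rows, and
$\opt_\varphi(A)$ is the least cost. We assume that $\varphi$ can be
evaluated in time polynomial in the length $\ell$ of the input.

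\begin{theorem}\label{thm:main}
Given $A$ in compact form and a convex $\varphi:X\to\Z$, one can compute
$\opt_\varphi(A)$ deterministically in time $f(s)\,\ell^{\Oh(1)}$, where
$f(s)=2^{2^{2^{\Oh(s)}}}$. The algorithm returns the row contents of an
optimal arrangement, at most $2^{s-1}$ different ones, with their
multiplicities. If $A$ is given explicitly, it also returns the
arrangement.
\end{theorem}

\begin{corollary}\label{cor:main}
Within the same time bound one can compute $\gamma(A)$, $\beta(A)$ and
the minimum variance of the row sums, and decide complete mixability.
\end{corollary}
\begin{proof}
We have $\gamma(A)\le T$ if and only if $\opt_\varphi(A)=0$ for
$\varphi(x)=\max\{0,v\cdot x-T\}$. Binary search gives $\gamma(A)$, and
$\beta(A)=-\gamma(-A)$. For the variance take $\varphi(x)=(v\cdot x)^2$.
\end{proof}

Section~\ref{sec:complexity} compares this with earlier work and shows
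what cannot be improved. In Sections~\ref{sec:equal}
and~\ref{sec:fractional} we show when a joint distribution can be rounded
to an arrangement at no cost. Along the way we bound the error of the
matrix model independently of $d$ (Theorem~\ref{thm:gap}).
Sections~\ref{sec:profiles} and~\ref{sec:algorithm} turn the rounding
result into an algorithm.

\section{Complexity}
\label{sec:complexity}

Computing $\gamma(A)$ is also known as assembly line crew
scheduling~\cite{hsu}. For nonnegative $A$ it is makespan minimization
with \emph{bag constraints}: rows are machines, columns are bags of jobs
padded with zeros, and a machine may take only one job from each bag.
This problem has a PTAS~\cite{dw} and an EPTAS~\cite{gjk}. Chen and
Hall~\cite{ch} show that it is strongly $\NP$-hard even for three equal
columns. They also show by edge colouring that for equal columns one may
forget which column an entry came from. For arbitrary $m$, $d$ and
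columns we know of no earlier exact polynomial algorithm, even for three
values.

Without bag constraints, few distinct sizes are known to help. Goemans
and Rothvoss~\cite{gr} solve high-multiplicity bin packing in polynomial
time for a fixed number of item sizes. Koana and Kumabe~\cite{kk} show
that it is fixed-parameter tractable, by grouping bin contents into
residue classes. Jansen, Ohnesorge and Schumacher~\cite{jos} extend this
to integer cones with convex costs and any number of continuous
coordinates. Bin packing is the case of our problem in which each column
has one nonzero entry.

\begin{observation}\label{obs:lower}
Under the Exponential Time Hypothesis, Theorem~\ref{thm:main} does not
hold with $f(s)=2^{2^{o(s)}}$.
\end{observation}
\begin{proof}
Given items of $s-1$ sizes, create a column $(a,0,\dots,0)^\top\in\Z^m$
for each item of size $a$. The items fit into $m$ bins of capacity $T$ if
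and only if $\gamma(A)\le T$, and the compact form has polynomial length.
The stated lower bound holds for high-multiplicity bin
packing~\cite{jop}.
\end{proof}

We do not close the gap between this bound and our triply exponential
$f$, and the algorithm is not meant to be practical. The next result
shows that the restriction on the values has to cover every column.

\begin{proposition}\label{prop:hard}
Complete mixability is strongly $\NP$-complete for matrices in which all
columns but one take their entries from the same three values.
\end{proposition}
\begin{proof}
It is $\NP$-complete to decide whether an $m\times d$ grid has a
colouring with three colours and prescribed colour counts in every row
and every column~\cite{dgm}. We may assume that the row and column counts
give the same totals. Represent the colours by $0$, $1$ and $d+1$, and
form $d$ columns with the prescribed counts. The sum of a row then
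determines its content. Let $T_i$ be the sum belonging to the counts
prescribed for row $i$, and append the column $(-T_1,\dots,-T_m)^\top$.
The entries add up to zero, and all row sums can be made zero if and only
if the colouring exists.
\end{proof}

To describe a row of $A$ as a generator of an integer cone takes $sd$
integer coordinates, too many for the algorithms above. One could keep
only the content integral and treat the other coordinates as continuous,
as~\cite{jos} allows. The following numerical version of a three-way
table of Vlach~\cite{vlach} shows that this changes the answer.

\begin{example}\label{ex:vlach}
Let
\[
A=\begin{pmatrix}
 1&1&3&-109\\ 3&9&27&-247\\ 9&81&81&-93\\ 27&243&243&-279
\end{pmatrix},
\]
whose entries add up to zero, and keep the last column fixed. By
uniqueness of ternary expansions, rows $1,\dots,4$ have sum zero only if
their other entries are $\{1,27,81\}$, $\{1,3,243\}$, $\{3,9,81\}$ and
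$\{9,27,243\}$. The first column must then be $(1,3,9,27)^\top$ or
$(27,1,3,9)^\top$. In the first case the second column has $1$ and $9$ in
rows $2$ and $4$, and no place for $243$. In the second case it has them
in rows $1$ and $3$, and no place for $81$. So $A$ is not completely
mixable. Yet each of the four triples can be placed in the first three
columns in exactly two ways, and the resulting eight rows, with weight
$\frac12$ each, use every entry of $A$ exactly once.
\end{example}

\section{Rows of equal content}
\label{sec:equal}

We will repeatedly use the following form of de Werra's theorem on
equitable edge colourings of bipartite multigraphs~\cite{dewerra}.

\begin{lemma}\label{lem:split}
Let $\Delta$ be an integral matrix and $N\ge1$. Then $\Delta$ is a sum of
$N$ integral matrices in which every entry, row sum and column sum equals
$1/N$ times the corresponding quantity of $\Delta$, rounded up or down.
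In particular, each such quantity is zero or has the same sign as in
$\Delta$.
\end{lemma}
\begin{proof}
The rounded bounds form a totally unimodular system with integral
right-hand sides, and $\Delta/N$ satisfies it. The polytope it defines
has the integer decomposition property~\cite{bt}.
\end{proof}

The summands can be found by $N$ flow computations. The \emph{total
content} of a set of rows is the sum of their contents.

\begin{lemma}\label{lem:equal}
Let $x\in X$, and let $B$ be a matrix with $h$ rows, $d$ columns and
total content $hx+e$. Then $B$ has an arrangement in which all but at
most $|e|$ rows have content $x$.
\end{lemma}
\begin{proof}
Assume $h\ge1$, and apply Lemma~\ref{lem:split} with $N=h$ to the
$s\times d$ matrix of count vectors of $B$. Each summand is nonnegative
with column sums $1$, so it describes a row, and these rows form an
arrangement of $B$. In coordinate $a$ their contents differ from $x_a$ by
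$\lfloor e_a/h\rfloor$ or $\lceil e_a/h\rceil$. These integers add up to
$e_a$ and no two have opposite signs, so at most $|e_a|$ of them are
nonzero.
\end{proof}

Consequently the parity argument of Eisenbrand and Shmonin~\cite{es}
applies to contents, although the rows themselves lie in a space of
unbounded dimension. From now on let
\[
  r=2^{s-1}.
\]

\begin{lemma}\label{lem:parity}
Let $\varphi$ be strictly convex. In an optimal arrangement, row contents
that are congruent modulo $2$ are equal. Hence at most $r$ different
contents occur.
\end{lemma}
\begin{proof}
If two rows have contents $x\ne x'$ with $x\equiv x'\pmod 2$, then
Lemma~\ref{lem:equal} with $h=2$ and $e=0$ gives both the content
$(x+x')/2$. This lowers the cost. Since $|x|=d$, only $r$ classes modulo
$2$ meet $X$.
\end{proof}

\section{Fractional matrices}
\label{sec:fractional}

\begin{definition}
A \emph{fractional matrix} $\lambda$ assigns a nonnegative real weight to
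each row vector in $\{v_1,\dots,v_s\}^d$. Its \emph{mass} is the sum of
the weights. Its count vectors $o_j(\lambda)$, total content
$y(\lambda)=\sum_j o_j(\lambda)$ and cost are the weighted versions of
those of a matrix. It is a \emph{coupling} of $A$ if $o_j(\lambda)=o_j$
for all $j$.
\end{definition}

Couplings, divided by $m$, are the joint distributions with the given
marginals. The exchange in Lemma~\ref{lem:parity} also works with
weights. If two rows in the support have contents $x\ne x'$ congruent
modulo $2$, we can move a small weight from them to two rows of content
$(x+x')/2$. This \emph{averaging step} preserves mass and count vectors,
and lowers every strictly convex cost.

\begin{lemma}\label{lem:cells}
Let $\lambda^1+\dots+\lambda^K$ be a coupling of $A$, where each
fractional matrix $\lambda^k$ has integral mass $h_k$. Then $A$ has an
arrangement whose rows are divided into \emph{cells} of $h_1,\dots,h_K$
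rows, with total contents $y'_1,\dots,y'_K$ satisfying
\[
  \sum_{k=1}^K|y'_k-y(\lambda^k)|\le(sK)^2.
\]
\end{lemma}
\begin{proof}
This is a Shapley--Folkman argument. Let $Q_j$ be the transportation
polytope of nonnegative $s\times K$ matrices with row sums $o_j$ and
column sums $h_1,\dots,h_K$. The polytope
\[
 \Bigl\{(\xi_1,\dots,\xi_d)\in Q_1\times\dots\times Q_d:\
   \sum_j\xi_j=\bigl(y(\lambda^1),\dots,y(\lambda^K)\bigr)\Bigr\}
\]
contains the point given by
$\xi_j=(o_j(\lambda^1),\dots,o_j(\lambda^K))$. Take a vertex $\xi$ of it,
and let $F_j$ be the smallest face of $Q_j$ containing $\xi_j$. Then
$\xi$ is in the relative interior of $F_1\times\dots\times F_d$. Only $sK$
equations were added, so $\sum_j\dim F_j\le sK$. Thus all but at most
$sK$ of the $\xi_j$ are vertices of $Q_j$, and hence integral.

By total unimodularity, the entries of each remaining $\xi_j$ can be
rounded up or down so that it stays in $Q_j$. This changes $\sum_j\xi_j$
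by at most $(sK)^2$. Now distribute the entries of column $j$ over the
cells as $\xi_j$ prescribes.
\end{proof}

Example~\ref{ex:vlach} shows that a joint distribution can do better than
every arrangement. The advantage is limited to a number of rows that
depends on neither $m$ nor $d$.

\begin{theorem}\label{thm:gap}
Let $(L_1,\dots,L_d)$ be a random vector in which $L_j$ is distributed as
a uniformly chosen entry of column $j$, and let $I\subseteq\R$ be an
interval. Then $A$ has an arrangement in which at least
\[
  m\Pr[L_1+\dots+L_d\in I]-c(s),\qquad c(s)=r+s^2(r+1)^2,
\]
rows have their sum in $I$. In particular, if the column distributions
are jointly mixable, then all but $c(s)$ rows can be given the same sum.
\end{theorem}
\begin{proof}
Write $m$ times the joint distribution as $\lambda'+\lambda''$, where
$\lambda'$ is the part on rows with sum in $I$. Replace $\lambda'$ by a
fractional matrix on such rows that has the same count vectors and
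minimal cost for $\varphi(x)=\|x\|_2^2$. Averaging steps keep sums in
$I$, so $\lambda'$ now has at most $r$ contents $x_k$. Their weights
$\alpha_k$ add up to $m\Pr[L_1+\dots+L_d\in I]$.

Let $\lambda^k$ be the part of $\lambda'$ with content $x_k$, scaled down
to mass $\lfloor\alpha_k\rfloor$. Collect the rest of
$\lambda'+\lambda''$ in one further part, whose mass is then integral as
well. Apply Lemma~\ref{lem:cells}, and then Lemma~\ref{lem:equal} to the
cell of each $x_k$. At least $\sum_k\lfloor\alpha_k\rfloor-s^2(r+1)^2$
rows receive one of the contents $x_k$.
\end{proof}

An exact algorithm cannot afford exceptional rows. To remove them we
impose integrality conditions on a bounded number of totals.

\begin{definition}
A \emph{grouped arrangement} is an arrangement of $A$ whose rows are
divided into $r$ groups, some possibly empty. Its \emph{profile} is
$\theta=(\mu,Y)$, where $\mu_t$ is the number of rows of group $t$, and
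column $y_t$ of $Y\in\Z^{s\times r}$ is the total content of group $t$.
We put $n=sr$ and $D=r+n$, and call $\theta\in\Z^D$ \emph{realizable} if
it is the profile of a grouped arrangement.
\end{definition}

Thus $(\mu,Y)$ is realizable if and only if there are \emph{tables}
$Z_1,\dots,Z_d\in\Z_{\ge0}^{s\times r}$ with
\begin{equation}\label{eq:tables}
  Z_j\one=o_j,\qquad Z_j^\top\one=\mu,\qquad \sum_{j=1}^dZ_j=Y.
\end{equation}
The table $Z_j$ records how the entries of column $j$ are distributed
over the groups.

We need the colourful Steinitz lemma of Oertel, Paat and
Weismantel~\cite{opw}, with the constant of B\'ar\'any~\cite{barany}. Let
$\varepsilon_{jk}\in[-1,1]^n$, for $j$ in a finite set $J$ and
$1\le k\le N$, be vectors with total sum zero. The lemma states that the
indices $k$ can be permuted, separately for each $j$, so that all partial
sums $\sum_{k\le l}\sum_j\varepsilon_{jk}$ have maximum norm at most
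$4n-2$. Put
\[
  b=(8n)^n .
\]

\begin{lemma}\label{lem:blocks}
Suppose in addition that $\sum_j\varepsilon_{jk_j}$ is integral for every
choice of indices $k_j$. After the permutations, $\{1,\dots,N\}$ can be
partitioned into \emph{blocks} $C$ of at most $b$ indices with
$\sum_{k\in C}\sum_j\varepsilon_{jk}=0$.
\end{lemma}
\begin{proof}
The partial sums take at most $b$ different values. If $N\ge b$, two of
the first $b+1$ coincide, counting the empty sum, and the indices between
them form a block. Removing it leaves a subsequence of the old partial
sums, so we can repeat. The fewer than $b$ indices left at the end, if
any, form the last block.
\end{proof}

The first consequence is a proximity bound of a kind familiar from
$N$-fold integer programming~\cite{hor,ehk}.

\begin{lemma}\label{lem:prox}
Let $(\mu,Y)$ be realizable. Every grouped arrangement with profile
$(\mu,Y')$ can be turned into one with profile $(\mu,Y)$ by changing at
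most $nb\,|Y-Y'|$ entries.
\end{lemma}
\begin{proof}
Let $Z_j$ be the tables of the given arrangement, and choose a solution
$Z_j^*$ of~\eqref{eq:tables} that minimizes $\sum_j|Z_j^*-Z_j|$. By
Lemma~\ref{lem:split} with $N$ large, $Z_j^*-Z_j$ is a sum of nonzero
$\{0,\pm1\}$-matrices whose row and column sums vanish and whose nonzero
entries agree in sign with those of $Z_j^*-Z_j$. Let $G$ be the family of
all these matrices, for all $j$. Its sum is $Y-Y'$. No nonempty subfamily
has sum zero, because subtracting its members from their tables $Z_j^*$
would give a closer solution of~\eqref{eq:tables}.

Add $|Y-Y'|$ matrices with a single entry $\pm1$ to $G$ to make the sum
zero, and apply Lemma~\ref{lem:blocks} with $J$ a singleton. Every block
contains an added matrix, so $G$ has at most $b\,|Y-Y'|$ members. Hence
$\sum_j|Z_j^*-Z_j|\le nb\,|Y-Y'|$. In each column and each group, we now
overwrite the surplus values by the missing ones.
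\end{proof}

As in~\cite{kk,jos}, we confine the contents in each group to one residue
class. The modulus $q$ is defined by
\[
  K=r(r+1),\qquad E=(1+2nb)(sK)^2,\qquad q=2\,(E+r)!\,,
\]
and depends only on $s$.

\begin{definition}\label{def:coupling}
Let $\rho=(\rho_1,\dots,\rho_r)$ with $\rho_t\in\{0,\dots,q-1\}^s$. We
say that $\theta=(\mu,Y)\in\Z^D$ \emph{fits} $\rho$ if
$y_t\equiv\mu_t\rho_t\pmod q$ for all $t$. A
\emph{$(\rho,\theta)$-coupling} is a tuple of fractional matrices
$\lambda^1,\dots,\lambda^r$ such that
\begin{enumerate}
\item[(i)] all rows in the support of $\lambda^t$ have content congruent
  to $\rho_t$ modulo $q$, and
\item[(ii)] $\lambda^t$ has mass $\mu_t$ and total content $y_t$, and
  $\sum_to_j(\lambda^t)=o_j$ for all $j$.
\end{enumerate}
If one exists, $\Phi_\rho(\theta)$ denotes the least total cost of a
$(\rho,\theta)$-coupling.
\end{definition}

The following theorem is the main step. Its hypothesis asks for an
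integral arrangement and for a fractional one, and the two need have
nothing in common but their profile. The integral one may be arbitrarily
expensive.

\begin{theorem}\label{thm:round}
Let $\varphi$ be strictly convex. Suppose that $\theta$ is realizable,
that $\theta$ fits $\rho$, and that a $(\rho,\theta)$-coupling exists.
Then there is a grouped arrangement with profile $\theta$ and cost at
most $\Phi_\rho(\theta)$ in which all rows of group $t$ have content
congruent to $\rho_t$ modulo $2$, for every $t$.
\end{theorem}
\begin{proof}
Take a $(\rho,\theta)$-coupling of least cost. If two different contents
in $\lambda^t$ were congruent modulo $2q$, their midpoint would be
congruent to $\rho_t$ modulo $q$, and an averaging step would lower the
cost. The contents in $\lambda^t$ differ from each other by vectors $qz$
with $z$ integral and $\sum_az_a=0$. So there are at most $r$ of them.
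Call them $x_{tk}$, and let $\alpha_{tk}$ be their weights.

Split $\lambda^t$ into \emph{regular} parts of content $x_{tk}$ and mass
$\lfloor\alpha_{tk}\rfloor$, and one \emph{remainder}. The mass of the
remainder is an integer smaller than $r$. There are at most $K$ parts in
all, and Lemma~\ref{lem:cells} turns them into the cells of an
arrangement. Let group $t$ consist of the cells that come from
$\lambda^t$. This gives a profile $(\mu,Y')$ with $|Y-Y'|\le(sK)^2$.

Since $\theta$ is realizable, Lemma~\ref{lem:prox} makes the profile
exactly $\theta$ by changing at most $nb(sK)^2$ entries. We keep the
division of the rows into cells. A changed entry moves the total content
of its cell by $2$. Hence the total contents of the cells differ from
those of the parts by at most $E$ altogether. Now apply
Lemma~\ref{lem:equal} within each regular cell. This preserves the
profile, and afterwards all but at most $E$ rows of the regular cells
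have the content $x_{tk}$ of their cell.

Fix a group $t$. Its \emph{pool} consists of its exceptional rows and the
rows of its remainder cell. Let $h\le E+r$ be the number of rows in the
pool, and $z$ their total content. Let $\nu_k\le\alpha_{tk}$ be the
number of rows of the $k$-th regular cell outside the pool. The group has
the same mass and total content as $\lambda^t$, so
\begin{equation}\label{eq:pool}
  h=\sum_k(\alpha_{tk}-\nu_k),\qquad
  z=\sum_k(\alpha_{tk}-\nu_k)\,x_{tk}.
\end{equation}
If $h=0$, then $\nu_k=\alpha_{tk}$ for all $k$, and the group has the
same contents and cost as $\lambda^t$. Let $h\ge1$. The $\nu_k$ are
integers and $\theta$ fits $\rho$, so
\[
  z=y_t-\sum_k\nu_kx_{tk}
   \equiv\mu_t\rho_t-(\mu_t-h)\rho_t=h\rho_t\pmod q .
\]
As $2h$ divides $q$, the vector $z/h$ is integral and congruent to
$\rho_t$ modulo $2$. By~\eqref{eq:pool} it is a convex combination of the
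$x_{tk}$, and so lies in $X$. Lemma~\ref{lem:equal} with $e=0$ rearranges
the pool so that all its rows have content $z/h$. The cost of the group
is then
\[
  \sum_k\nu_k\varphi(x_{tk})+h\,\varphi(z/h)
  \le\sum_k\alpha_{tk}\varphi(x_{tk}),
\]
by~\eqref{eq:pool} and convexity. Summing over $t$ completes the proof.
\end{proof}

\section{Realizable profiles}
\label{sec:profiles}

When $\mu$ and $Y$ are variables, \eqref{eq:tables} is a $4$-block integer
program. Such programs were recently shown to be fixed-parameter
tractable by Kouteck\'y, Lassota and Ligthart~\cite{kll} and by Jansen,
Ohnesorge and Wambsganz~\cite{jow}. Our objective $\Phi_\rho$ is not
separable and is only given implicitly, so we work with the underlying
structural fact, the periodic convexity of value functions. The two
lemmas of this section are special cases of that theory. We include short
proofs for our system.

Let $Z^-$ denote the entrywise negative part of $Z$. For arbitrary
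$\theta=(\mu,Y)\in\Z^D$ define the \emph{defect}
\begin{equation}\label{eq:defect}
  g(\theta)=\min\Bigl\{|Z_0|+\sum_{j=1}^d\bigl(|Z_j^-|+|Z_j\one-o_j|\bigr)\Bigr\},
\end{equation}
where the minimum is over $Z_0,\dots,Z_d\in\Z^{s\times r}$ with
$\sum_{j=0}^dZ_j=Y$ and $Z_j^\top\one=\mu$ for $j\ge1$. The defect is a
nonnegative integer, and it vanishes if and only if $\theta$ is
realizable. Put $M=b\cdot b!$. The next proof follows
Ligthart~\cite[Lemmas~6 and~9]{ligthart}.

\begin{lemma}\label{lem:midpoint}
For all $\theta,\eta\in\Z^D$ we have
$2g(\theta)\le g(\theta-M\eta)+g(\theta+M\eta)$.
\end{lemma}
\begin{proof}
Write $\eta=(u,U)$. Let $Z_j^0$ and $Z_j^1$ be optimal
in~\eqref{eq:defect} for $\theta-M\eta$ and $\theta+M\eta$, and put
$\Delta_j=Z_j^1-Z_j^0$. Then $\sum_{j=0}^d\Delta_j=2MU$. Use
Lemma~\ref{lem:split} to split each $\Delta_j$ into $2M$ summands
$\delta_{jk}$. For $j\ge1$ they satisfy $\delta_{jk}^\top\one=u$. The
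vectors $\varepsilon_{jk}=\delta_{jk}-\Delta_j/(2M)$ meet the hypotheses
of Lemma~\ref{lem:blocks}, so after permuting indices we obtain a
partition of $\{1,\dots,2M\}$ into blocks.

For each size $l\le b$, combine blocks of size $l$ into bundles of
exactly $b!$ indices for as long as possible. Fewer than $b\cdot b!=M$
indices are left over in total, so there are at least $b$ bundles. Let
$C$ be the union of $b$ of them. It has $M$ elements, and
$\sum_{k\in C}\sum_j\delta_{jk}=MU$. Therefore both
\[
  Z'_j=Z_j^0+\sum_{k\in C}\delta_{jk}
  \quad\text{and}\quad
  Z''_j=Z_j^0+\sum_{k\notin C}\delta_{jk}
  \qquad(0\le j\le d)
\]
are feasible in~\eqref{eq:defect} for $\theta$. We have
$Z'_j+Z''_j=Z_j^0+Z_j^1$. By the sign property in Lemma~\ref{lem:split},
every entry and row sum of $Z'_j$ and of $Z''_j$ lies between the
corresponding quantities of $Z_j^0$ and $Z_j^1$. The objective is a sum
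of convex functions of single entries and single row sums. Hence its
values at $Z'$ and $Z''$ add up to at most the sum of its values at $Z^0$
and $Z^1$.
\end{proof}

The passage from midpoint convexity to convexity is Lemma~1
of~\cite{kll}. The argument below is the one used for mediated
simplices~\cite{powers}.

\begin{lemma}\label{lem:convex}
The defect is convex on every coset of $2DM\,\Z^D$.
\end{lemma}
\begin{proof}
Let $\theta=\sum_i\alpha_i\theta_i$ be a convex combination within one
coset. By passing to a basic solution of the linear program that
minimizes $\sum_i\alpha_ig(\theta_i)$ over such representations, we may
assume that the $\theta_i$ are the vertices of a simplex. Let $S$ be the
finite set of points of $\theta+M\Z^D$ in this simplex, and let $\bar g$
be an affine function that agrees with $g$ at the vertices. It suffices
to show that $g\le\bar g$ on $S$.

Suppose not. Choose a maximizer $\sigma$ of $g-\bar g$ on $S$ that is an
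extreme point of the convex hull of all maximizers. It is not a vertex of
the simplex. If two barycentric coordinates of $\sigma$, say those of
$\theta_i$ and $\theta_k$, are at least $1/(2D)$, put
$\zeta=(\theta_i-\theta_k)/(2D)$. Otherwise, as there are at most $D+1$
vertices, the coordinate of some $\theta_i$ exceeds $1/2$, and we put
$\zeta=\sigma-\theta_i$. In both cases $0\ne\zeta\in M\Z^D$ and
$\sigma\pm\zeta\in S$. By Lemma~\ref{lem:midpoint} both
$\sigma\pm\zeta$ are maximizers, which contradicts the choice of
$\sigma$.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

The defect is defined at integral points only. As in~\cite{ligthart}, we
therefore use the following result of Veselov, Gribanov, Zolotykh and
Chirkov~\cite{veselov}. A function $F$ on the integral points of a ball
of radius $R\ge2$ in $\R^k$ is \emph{discrete convic} if $F(z)\ge F(y)$
whenever $z=y+\sum_i\alpha_i(y-x_i)$ with $\alpha_i\ge0$ and
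$F(x_i)\le F(y)$. Such a function can be minimized with
$2^{k^{\Oh(1)}}(\log R)^{\Oh(1)}$ bit operations and comparisons of
function values.

\begin{lemma}\label{lem:lex}
Let $F_1\ge0$ be convex on the integral points of such a ball, and let
$F_2$ be convex on the set of zeros of $F_1$. With
$2^{k^{\Oh(1)}}(\log R)^{\Oh(1)}$ operations and evaluations one can
minimize $F_2$ over these zeros, or find that there are none.
\end{lemma}
\begin{proof}
Set $F_2=0$ where $F_1>0$, and let $F$ be the rank of $(F_1,F_2)$ in the
lexicographic order. It suffices to show that $F$ is discrete convic. Let
$z,y,x_i$ be as in the definition, with all $\alpha_i>0$. Then $y$ is a
convex combination of $z$ and the $x_i$, and Jensen's inequality gives
\[
  F_1(z)-F_1(y)\ge\sum_i\alpha_i\bigl(F_1(y)-F_1(x_i)\bigr)\ge0 .
\]
If $F_1(z)>F_1(y)$ we are done. Otherwise $F_1$ has the same value at all
these points, and so $F_2(x_i)\le F_2(y)$. Since $F_2$ is convex on each
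set where $F_1$ is constant, the same computation gives
$F_2(z)\ge F_2(y)$.
\end{proof}

Let $\Psi_\rho(\theta)$ be the least total absolute violation of the
equations (ii) in Definition~\ref{def:coupling}, over all tuples of
fractional matrices that satisfy (i). Both $\Psi_\rho$ and $\Phi_\rho$
are optimal values of linear programs with $\theta$ in the right-hand
side. Thus $\Psi_\rho$ is finite and convex, it vanishes exactly when a
$(\rho,\theta)$-coupling exists, and $\Phi_\rho$ is convex on its zeros.

\begin{lemma}\label{lem:evaluate}
From the compact form one can compute $g(\theta)$, $\Psi_\rho(\theta)$
and, where defined, $\Phi_\rho(\theta)$ in time $2^{2^{\Oh(s)}}$ times a
polynomial in $\ell$ and the encoding length of $\theta$.
\end{lemma}
\begin{proof}
Let there be $p$ kinds of columns, where kind $i$ has count vector
$\bar o_i$ and occurs $d_i$ times.

In~\eqref{eq:defect}, replace the tables of kind $i$ by their sum $W_i$,
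with constraint $W_i^\top\one=d_i\mu$ and penalty
$|W_i^-|+|W_i\one-d_i\bar o_i|$. By the triangle inequality this does not
increase the minimum. It does not decrease it either, because
Lemma~\ref{lem:split} splits $W_i$ into $d_i$ feasible tables with the
same total penalty. Write $Z_0$ as a sum of one matrix per kind, each
penalized by its own norm, and write all variables and residuals as
differences of nonnegative variables. The result is an $N$-fold integer
program with $p$ bricks and a linear objective, whose blocks have
dimensions $\Oh(n)$ and entries $0,\pm1$. It can be solved in time
$2^{n^{\Oh(1)}}$ times a polynomial in its binary length~\cite{hor,ehk}.

The two linear programs are invariant under permutations of columns of
the same kind, so they have invariant optimal solutions. An orbit of rows
is described by a matrix $\omega\in\Z_{\ge0}^{s\times p}$ with column
sums $d_1,\dots,d_p$, where $\omega_{ai}$ counts the entries $v_a$ in
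columns of kind $i$. The rows of the orbit have content $\omega\one$. We
use one variable for each pair $(t,\omega)$, and add up the count
equations of each kind. For invariant solutions this preserves the total
violation. The programs now have $sp+D$ equations, with coefficients of
polynomial length.

By the equivalence of optimization and separation~\cite{gls}, it suffices
to separate over the dual polyhedra. Apart from checking bounds on the
dual variables, this means minimizing
\[
  \varphi(\omega\one)-\langle\pi,\omega\rangle
  \quad\text{subject to}\quad \omega\one\equiv\rho_t\pmod q
\]
for each $t$ and a given rational matrix $\pi$, with $\varphi$ replaced
by $0$ in the case of $\Psi_\rho$. For fixed $x=\omega\one\in X$,
minimizing $-\langle\pi,\omega\rangle$ is a feasible transportation
problem. Its value $\tau(x)$ equals that of the linear relaxation, so it
is convex in $x$ and computable in polynomial time. Substitute
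$x=\rho_t+qz$, and apply Lemma~\ref{lem:lex} in dimension $s$ with radius
$d+1$, $F_1=|x^-|+\bigl|\sum_ax_a-d\bigr|$ and $F_2=\varphi+\tau$.
\end{proof}

\begin{algorithm}
\caption{Optimal row contents}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Mix}{$A,\varphi$}
 \State replace $\varphi(x)$ by $(md^2+1)\varphi(x)+\|x\|_2^2$
 \State $\Lambda\gets 2DMq$
 \ForAll{$\rho$ and all $\theta_0\in\{0,\dots,\Lambda-1\}^D$ that fit $\rho$}
  \State $S\gets\{\theta_0+\Lambda\eta:\eta\in\Z^D,\ \|\eta\|_2\le m(d+1)\}$
  \State minimize $\Phi_\rho$ over the zeros of $g+\Psi_\rho$ in $S$,
         if any, by Lemma~\ref{lem:lex}
 \EndFor
 \State let $\theta=(\mu,Y)$ attain the least value found
 \State \textbf{return} the contents $y_t/\mu_t$ with multiplicities
        $\mu_t$, for all $t$ with $\mu_t>0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
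We use Algorithm~\ref{alg:main}. The term $\|x\|_2^2$ contributes between
$0$ and $md^2$ to the cost of an arrangement. Hence an optimal
arrangement for the new cost is optimal for the old one, and we may
assume that $\varphi$ is strictly convex. By Lemma~\ref{lem:convex} the
function $g+\Psi_\rho$ is convex on $S$, so Lemma~\ref{lem:lex} applies
in the variable $\eta$.

Since $q$ divides $\Lambda$, every point of $S$ fits $\rho$. Every zero
$\theta$ of $g+\Psi_\rho$ in $S$ therefore satisfies the hypotheses of
Theorem~\ref{thm:round}, and $\Phi_\rho(\theta)\ge\opt_\varphi(A)$.

Conversely, take an optimal arrangement and group its rows by content. By
Lemma~\ref{lem:parity}, $r$ groups suffice. Let $\rho_t$ be the content
of the rows in group $t$ modulo $q$, and $\rho_t=0$ for an empty group.
The profile $\theta$ is realizable and fits $\rho$, and the arrangement
itself is a $(\rho,\theta)$-coupling. Moreover $\theta\ge0$ and
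$|\theta|=m(d+1)$, so $\theta$ lies in one of the sets $S$ examined for
this $\rho$. The least value found is thus exactly $\opt_\varphi(A)$.

Apply Theorem~\ref{thm:round} to the pair $(\rho,\theta)$ selected by the
algorithm. It yields an optimal arrangement with profile $\theta$ in
which the contents within each group are congruent modulo $2$. By
Lemma~\ref{lem:parity} they are equal, so in a nonempty group $t$ they
all equal $y_t/\mu_t$. The output is therefore correct, and evaluating
the original cost on it gives the optimal value.

If $A$ is explicit, the computation of $g(\theta)$ together with
Lemma~\ref{lem:split} provides tables satisfying~\eqref{eq:tables}, and
hence a grouped arrangement with profile $\theta$. Applying
Lemma~\ref{lem:equal} with $e=0$ to each group makes it optimal.

Finally, $r$, $n$ and $D$ are at most $2^{\Oh(s)}$, and $b$ and $E$ are
at most $2^{2^{\Oh(s)}}$. So $q$, $\Lambda$ and the number of iterations,
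which is at most $q^n\Lambda^D$, are at most $2^{2^{2^{\Oh(s)}}}$. By
Lemmas~\ref{lem:lex} and~\ref{lem:evaluate}, each iteration takes time
$2^{2^{\Oh(s)}}\ell^{\Oh(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{haus} U.-U. Haus, Bounding stochastic dependence, complete
mixability of matrices, and multidimensional bottleneck assignment
problems, arXiv:1407.6475 (2014).

\bibitem{pr} G. Puccetti, L. R\"uschendorf, Computation of sharp bounds
on the distribution of a function of dependent risks, Journal of
Computational and Applied Mathematics 236 (2012) 1833--1840.

\bibitem{ww} B. Wang, R. Wang, Joint mixability, Mathematics of
Operations Research 41 (2016) 808--826.

\bibitem{hsu} W.-L. Hsu, Approximation algorithms for the assembly line
crew scheduling problem, Mathematics of Operations Research 9 (1984)
376--383.

\bibitem{dw} S. Das, A. Wiese, On minimizing the makespan when some jobs
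cannot be assigned on the same machine, in: Proceedings of ESA, 2017.

\bibitem{gjk} K. Grage, K. Jansen, K.-M. Klein, An EPTAS for machine
scheduling with bag-constraints, arXiv:1810.07510 (2018).

\bibitem{ch} Z.-L. Chen, N. G. Hall, Class symmetry in multidimensional
matching: complexity and approximability, arXiv:2612.24779 (2026).

\bibitem{gr} M. X. Goemans, T. Rothvoss, Polynomiality for bin packing
with a constant number of item types, Journal of the ACM 67 (2020).

\bibitem{kk} T. Koana, S. Kumabe, High-multiplicity bin packing is FPT,
arXiv:2609.16923 (2026).

\bibitem{jos} K. Jansen, F. Ohnesorge, B. Schumacher, A constructive FPT
algorithm for integer cone optimization with convex costs,
arXiv:2609.31328 (2026).

\bibitem{jop} K. Jansen, F. Ohnesorge, L. Pirotton, A tight
double-exponential lower bound for high-multiplicity bin packing (2026).

\bibitem{dgm} C. D\"urr, F. Gui\~nez, M. Matamala, Reconstructing
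3-colored grids from horizontal and vertical projections is NP-hard: a
solution to the 2-atom problem in discrete tomography, SIAM Journal on
Discrete Mathematics 26 (2012) 330--352.

\bibitem{vlach} M. Vlach, Conditions for the existence of solutions of
the three-dimensional planar transportation problem, Discrete Applied
Mathematics 13 (1986) 61--78.

\bibitem{dewerra} D. de Werra, Equitable colorations of graphs, Revue
fran\c{c}aise d'informatique et de recherche op\'erationnelle 5 (1971)
3--8.

\bibitem{bt} S. Baum, L. E. Trotter, Integer rounding and polyhedral
decomposition for totally unimodular systems, in: Optimization and
Operations Research, Springer, 1978, pp. 15--23.

\bibitem{es} F. Eisenbrand, G. Shmonin, Carath\'eodory bounds for integer
cones, Operations Research Letters 34 (2006) 564--568.

\bibitem{opw} T. Oertel, J. Paat, R. Weismantel, A colorful Steinitz
lemma with application to block-structured integer programs,
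Mathematical Programming 204 (2024) 677--702.

\bibitem{barany} I. B\'ar\'any, A matrix version of the Steinitz lemma,
Journal f\"ur die reine und angewandte Mathematik 809 (2024) 261--267.

\bibitem{hor} R. Hemmecke, S. Onn, L. Romanchuk, $N$-fold integer
programming in cubic time, Mathematical Programming 137 (2013) 325--341.

\bibitem{ehk} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, Faster
algorithms for integer programs with block structure, in: Proceedings of
ICALP, 2018.

\bibitem{kll} M. Kouteck\'y, A. Lassota, K. Ligthart, 4-block integer
programming is in FPT, arXiv:2609.26746 (2026).

\bibitem{jow} K. Jansen, F. Ohnesorge, C. Wambsganz, A fixed-parameter
algorithm for 4-block integer programming, arXiv:2609.23711 (2026).

\bibitem{ligthart} K. Ligthart, Value functions of separable convex
integer programs are periodically convex, arXiv:2606.30330 (2026).

\bibitem{powers} V. Powers, B. Reznick, A note on mediated simplices,
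Journal of Pure and Applied Algebra 225 (2021) 106608.

\bibitem{veselov} S. I. Veselov, D. V. Gribanov, N. Yu. Zolotykh,
A. Yu. Chirkov, A polynomial algorithm for minimizing discrete convic
functions in fixed dimension, Discrete Applied Mathematics 283 (2020)
11--19.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric
Algorithms and Combinatorial Optimization, Springer, 1988.

\end{thebibliography}

\end{document}
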